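# A Simpler Proof of Uniqueness and Convergence for MultiVCRank with Restart Parameters at Least One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**—MultiVCRank ranks images and visual concepts by solving quadratic equations in probability vectors. Li, Ye and Ng proved that, for an irreducible tensor and their positive query vectors, a positive solution exists, and that it is unique and attracts the iteration when all restart parameters exceed 1/2. We give a simpler proof of uniqueness and convergence. The key idea is to sum the entries of a lower bound: the entrywise minimum of two solutions, or the lower limit of the iterates. Both claims then reduce to the inequality $(1+s^2)/2>s$ for $s<1$. No Jacobian, norm estimate or fixed point theorem enters these two proofs. They hold for every non-negative tensor, for restart parameters at least 1/2, and for any update order that visits every block infinitely often. Existence for smaller parameters still comes from Brouwer's theorem.

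## I. INTRODUCTION

A region-based image retrieval system has to decide both which images match a query and which visual concepts matter for it. The MultiVCRank scheme of Li, Ye and Ng [1] answers the two questions together. It stores the affinities between images in a tensor, with one slice for each concept, and defines mutually reinforcing scores by tensor equations with restart.

The mathematical guarantee of the scheme consists of Theorems 1 and 2 of [1]. They assume an irreducible tensor, and their query vectors are positive by construction. They state that positive scores exist, and that the scores are unique and are found by iteration when every restart parameter exceeds 1/2. Uniqueness is obtained from a block Jacobian and a theorem of Kellogg. Convergence is obtained from a separate estimate on successive differences.

In this paper, we avoid estimating differences. The right-hand side $\Phi$ of the equations has non-negative coefficients, so the entrywise minimum $u$ of two solutions satisfies $\Phi(u)\le u$. When the restart parameters are at least 1/2, summing this inequality shows that $u$ already has full mass. Hence the two solutions coincide. The same step, applied to the lower limit of the iterates, proves convergence. One argument serves both variants of MultiVCRank, and it does not use irreducibility.

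Section II reviews the earlier proofs and the ideas we borrow. Section III states the results and proves the only lemma. Section IV compares the proofs and gives an example at the threshold, and Section V concludes. The two theorems are proved in the appendices.

## II. RELATED WORK

We describe three earlier lines of proof in Sections II-A to II-C, and some classical ideas in Section II-D.

### A. MultiRank, HAR and MultiVCRank

The equations descend from MultiRank [2] and HAR [3], to which [1] refers for existence. For uniqueness, [1] bounds the Jacobian in a specially chosen block norm, excludes solutions on the boundary, and applies Kellogg's theorem [4]. Its uniqueness and convergence proofs are written out for the second variant only.

### B. Contraction Arguments

Gleich, Lim and Yu [5] studied multilinear PageRank, the analogous equation in a single vector. Their Lemma 4.4 states that
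$$\|a\otimes b-c\otimes d\|_1\le\|a-c\|_1+\|b-d\|_1$$
for probability vectors. Essentially the same estimate drives Appendix B of [1]. Combined with a block norm and Banach's theorem, it gives the shortest earlier route we know to both uniqueness and convergence for parameters above 1/2. For the single equation, conditions that depend on the tensor appear in [6] and [7].

### C. Minimal Solutions

The work closest to ours is that of Meini and Poloni [8, Section 2] and Bucci and Poloni [9, Theorems 1–4], again for the single equation. They construct a minimal non-negative solution by iterating from zero, and determine its mass from the roots of a scalar equation. This gives uniqueness up to and including the threshold.

The use of monotonicity together with the mass identity is taken from their work. The short existence and positivity arguments below also appear in [9]. Our change is to use the mass identity on the *inequality* $\Phi(u)\le u$. No minimal solution then has to be constructed, and the argument applies directly to iterations started from probability vectors.

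### D. Classical Ingredients

For a monotone map, the condition $\Phi(u)\le u$ is preserved under infima. This is the main step in Tarski's fixed point theorem [10]. Passing to lower limits is a standard device for monotone schemes [11], and arbitrary update orders are familiar from asynchronous iteration [12]. Our scalar inequality is the one behind the extinction of a branching process with zero or two offspring and mean at most one [13].

## III. THE LOWER BOUND ARGUMENT

### A. Problem Definition

Let $T=[t_{i,j,k}]$ be a non-negative $m\times m\times n$ tensor. For $\ell=1,2,3$, form $T^{(\ell)}$ by scaling each fibre of $T$ along the $\ell$-th index to have sum one. A zero fibre is replaced by the uniform distribution. Write
$$[T^{(1)}yz]_i=\sum_{j,k}t^{(1)}_{i,j,k}y_jz_k,\quad [T^{(2)}xz]_j=\sum_{i,k}t^{(2)}_{i,j,k}x_iz_k,\quad [T^{(3)}xy]_k=\sum_{i,j}t^{(3)}_{i,j,k}x_iy_j.$$

Fix probability vectors $o\in\mathbb R^m$ and $r\in\mathbb R^n$, called the query vectors, and restart parameters $\alpha,\beta,\gamma\in(0,1)$. The MultiVCRankI equations are
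$$x=(1-\alpha)T^{(1)}xz+\alpha o,\qquad z=(1-\beta)T^{(3)}xx+\beta r. \tag{1}$$
The MultiVCRankII equations are
$$x=(1-\alpha)T^{(1)}yz+\alpha o,\quad y=(1-\beta)T^{(2)}xz+\beta o,\quad z=(1-\gamma)T^{(3)}xy+\gamma r. \tag{2}$$
These are Eqs. (2) and (3) of [1].

We write either system as $w=\Phi(w)$, where $w$ has the *blocks* $(x,z)$ or $(x,y,z)$. The *mass* of a block is the sum of its entries. Let $\Omega$ be the set of non-negative $w$ whose blocks all have mass one. As in [1], a *solution* is a fixed point of $\Phi$ in $\Omega$. Inequalities, minima and infima of vectors are taken entrywise.

### B. Mass of a Lower Bound

We need two facts about $\Phi$.

**(P1)** If $0\le u\le v$, then $0\le\Phi(u)\le\Phi(v)$. This holds because $\Phi$ is a polynomial map with non-negative coefficients.

**(P2)** A block of $\Phi(u)$ with restart parameter $\theta$ has mass $\theta+(1-\theta)s's''$, where $s'$ and $s''$ are the masses of its two arguments. This holds because the normalized fibres sum to one. For example, $\sum_i[T^{(1)}yz]_i=\sum_{j,k}y_jz_k$.

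In particular, $\Phi$ maps $\Omega$ into itself.

**Lemma 1:** Suppose that all restart parameters are at least $1/2$. If $u\ge0$ and $\Phi(u)\le u$, then every block of $u$ has mass at least one.

*Proof:* Take a block of $u$ with the smallest mass $s$, and let $\theta$ be its restart parameter. If $s<1$, then (P2) gives the contradiction
$$s\ \ge\ \theta+(1-\theta)s^2\ \ge\ \frac{1+s^2}{2}\ >\ s. \qquad\blacksquare$$

### C. Existence and Uniqueness of the Scores

**Theorem 1:** For every non-negative tensor $T$ and all restart parameters in $(0,1)$, each of Eqs. (1) and (2) has a solution. If $o$ and $r$ are positive, then every solution is positive. If all restart parameters of the system are at least $1/2$, then its solution is unique.

Appendix A contains the proof.

The query vectors of [1] are defined in its Eqs. (4) and (5) by normalizing Gaussian weights, so they are always positive. Theorem 1 therefore contains Theorem 1 of [1] in full.

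### D. The Algorithms

Algorithm 1 describes both methods. Updating every block at each step gives the iteration analyzed in [1]. Updating the blocks in turn gives the version that always uses the newest values.

> **Algorithm 1** MultiVCRankI or MultiVCRankII Iteration
>
> **Input:** the map $\Phi$ and any $w_0\in\Omega$.
>
> **Output:** a sequence $w_0,w_1,\ldots$ in $\Omega$.
>
> **Procedure:** Form $w_{t+1}$ from $w_t$ by replacing some blocks with the corresponding blocks of $\Phi(w_t)$. Every block must be replaced infinitely often.

**Theorem 2:** Let $T$ be any non-negative tensor, and let all restart parameters lie in $[1/2,1)$. Then, for every $w_0\in\Omega$, Algorithm 1 converges to the unique solution of the corresponding system, Eq. (1) or Eq. (2).

Appendix B contains the proof. Theorem 2 of [1] is the special case of an irreducible tensor, parameters above $1/2$, and one particular update order.

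## IV. COMPARISON AND EXAMPLE

### A. Comparison of the Proofs

Every proof needs the non-negativity of the coefficients and the summation in (P2), if only to check that $\Phi$ preserves $\Omega$. Table I lists what each one uses in addition.

**TABLE I.** Further ingredients of each proof.

| Proof | Uniqueness | Convergence |
|---|---|---|
| Li, Ye and Ng [1] | Jacobian, block norm, boundary argument, Kellogg's theorem | Splitting of bilinear differences, stochastic matrix bounds, geometric decay |
| Contraction, following [5] | Splitting of bilinear differences, stochastic matrix bounds, block norm | The same estimate and Banach's theorem |
| Minimal solution [9, Theorem 3], single equation | Auxiliary iteration, two inductions, a limit, roots of the mass equation | Shown there for the start at zero |
| This paper | Lemma 1 for a minimum | Lemma 1 for a lower limit |

The contraction proof can also be written briefly, so the saving over it lies mainly in what has to be proved. The Lipschitz estimate and the contraction principle are replaced by one scalar inequality and the convergence of bounded increasing sequences. The uniqueness proof involves no limit at all.

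### B. An Example at the Threshold

This example is not used in the proofs. Take indices in $\{0,1\}$, and let $t_{i,j,k}$ be $1$ when $i+j+k$ is even and $0$ otherwise. Let $o=r=(1,0)$, and let all restart parameters equal $\theta$. On vectors whose blocks all equal $(1-p,p)$, both versions of $\Phi$ act by
$$p\mapsto2(1-\theta)\,p(1-p).$$

If $\theta<1/2$, then $p=0$ and $p=1-1/(2-2\theta)$ give two solutions. Thus the common bound $1/2$ cannot be lowered when arbitrary non-negative tensors and query vectors are allowed.

If $\theta=1/2$ and $p_0=1/2$, then $1/p_{t+1}=1/p_t+1/(1-p_t)\le1/p_t+2$, so $p_t\ge1/(2t+2)$. The convergence to $p=0$ is therefore not geometric. Theorem 2 covers this case, although $\Phi$ is not a strict contraction of $\Omega$ in any norm.

## V. CONCLUDING REMARKS

For restart parameters at least $1/2$, uniqueness and convergence for both MultiVCRank methods follow from one fact: a non-negative vector with $\Phi(u)\le u$ has mass at least one in every block. In this range, Appendix B also proves existence without any fixed point theorem. For smaller parameters, [1] claims only that a positive solution exists. There we use the standard application of Brouwer's theorem and claim no simplification.

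## APPENDIX A
## PROOF OF THEOREM 1

*Existence.* Brouwer's theorem states that a continuous map from a non-empty compact convex subset of $\mathbb R^N$ into itself has a fixed point. Apply it to $\Phi:\Omega\to\Omega$.

*Positivity.* By (P1), a solution satisfies $w=\Phi(w)\ge\Phi(0)$. The blocks of $\Phi(0)$ are positive multiples of $o$ and $r$.

*Uniqueness.* Let $w$ and $w'$ be solutions, and put $u=\min(w,w')$. By (P1), $\Phi(u)\le\Phi(w)=w$ and $\Phi(u)\le\Phi(w')=w'$, so $\Phi(u)\le u$. By Lemma 1, every block of $u$ has mass at least one. Since $u$ lies below $w$ and $w'$, whose blocks have mass exactly one, we get $w=u=w'$. $\blacksquare$

*Remark:* Irreducibility can replace the positivity of $o$ and $r$, although the query vectors of [1] do not require this. Suppose that each slice $[t_{i,j,k}]_{i,j}$ is symmetric, as in [1], and is a non-zero irreducible matrix. Given a solution, put $y=x$ in the case of Eq. (1), and choose $k$ with $z_k>0$. The set $S=\{i:x_iy_i>0\}$ contains the support of $o$. If $j\in S$ and $t_{i,j,k}=t_{j,i,k}>0$, the equations give $i\in S$. By irreducibility, $x$ and $y$ are positive. Then $z$ is positive, because no slice is zero.

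## APPENDIX B
## PROOF OF THEOREM 2

The vectors $u_t=\inf_{\tau\ge t}w_\tau$ are non-negative, bounded and non-decreasing in $t$. Let $u$ be their limit.

Fix $t$. For all large $\tau$, each block of $w_\tau$ is the corresponding block of $\Phi(w_\rho)$ for some $\rho\ge t$, so $w_\tau\ge\Phi(u_t)$ by (P1). Hence $u\ge\Phi(u_t)$. Letting $t\to\infty$ gives $u\ge\Phi(u)$.

By Lemma 1, every block of $u$ has mass at least one. The blocks of $w_t$ have mass one, so the block masses of the non-negative vector $w_t-u_t$ tend to zero. Thus $w_t\to u$, and $u\in\Omega$.

Finally, $\Phi(u)\le u$ and both vectors lie in $\Omega$, so $\Phi(u)=u$. By Theorem 1, $u$ is the only solution. $\blacksquare$
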